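\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Sc}{\mathcal S}
\newcommand{\F}{\mathrm F}

\title{Normalizing Rows and Columns at Once: A robust SVD and its sharp worst-case breakdown point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Spherically Normalized SVD of Han, Kim and Jung normalizes the rows of a matrix to find right singular vectors, and the columns to find left ones. Each rank-$R$ subspace is then protected in one direction only: $R+1$ bad columns destroy the right subspace, and $R+1$ bad rows destroy the left. We ask what happens when both normalizations are imposed on the same matrix. Alternating them a fixed number of times does not help, and the limit of the alternation is unstable in Frobenius norm. We prove that the limit is nevertheless stable in operator norm, at every matrix. Replacing a fraction $\epsilon$ of the rows and columns moves it by at most $\sqrt{2\epsilon\log(1/\epsilon)}+5\sqrt\epsilon$, relative to its Frobenius norm, and the leading term is sharp. Both singular subspaces therefore resist bad rows and bad columns together. For fixed $R$, their worst-case breakdown fraction at singular value gap $\gamma\to0$ is $(1+o(1))\gamma^2/(2\log(1/\gamma))$. The results extend to a winsorized version, which returns the exact SVD of any clean matrix without dominant rows or columns and has error of optimal order under contamination.
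\end{abstract}

\section{INTRODUCTION}

Rescaling is the cheapest way to protect a singular value decomposition (SVD) from outliers. Once every row of an $n\times p$ matrix has unit length, no small group of rows can dominate \citep{locantore}. The Spherically Normalized SVD (SpSVD) of \citet{han24} uses this idea twice, taking right singular vectors from the row-normalized matrix and left singular vectors from the column-normalized one. Their Theorem~5 shows both the gain and its limit. The rank-$R$ right subspace has a high row-wise breakdown point, but its column-wise breakdown point is at most $R+1$, however large the matrix is. The left subspace has the opposite weakness. A microarray with a few bad samples and a few bad probes can lose both.

This suggests a question: \emph{if one matrix is normalized in both directions, does it inherit both protections, or neither?} The argument for a single normalization is local, since a bad row changes only its own scale. With two normalizations, a bad row changes the column scales, these change the other row scales, and the effect can travel through the whole matrix. Indeed, two bad rows can move the doubly normalized matrix by more than its own Frobenius norm.

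We show that both protections are inherited, because the changes that travel far are small in operator norm. Theorem~\ref{thm:mod} gives the sharp modulus of continuity of double normalization, with no assumption on the size, entries or zero pattern of the matrix. Theorem~\ref{thm:bias} bounds the movement of both singular subspaces, and Theorem~\ref{thm:bp} determines their worst-case breakdown point, including the leading constant. The normalization must be run to convergence (Proposition~\ref{prop:finite}). We call the resulting method Doubly Spherical SVD (DSpSVD). It has one parameter, which allows it to leave well-behaved data untouched (Theorem~\ref{thm:acc}).

\paragraph{Related Works}
Three lines of work are close to ours.
(1) Breakdown of subspaces: \citet{han24} introduced the row-wise, column-wise and block-wise breakdown points used here. \citet{han25} bound the breakdown point after winsorizing the rows, for contamination of rows. Cellwise breakdown of a principal subspace is studied by \citet{centofanti} and by \citet{hubert}, who show that orthogonal equivariance limits it. DSpSVD is not orthogonally equivariant.
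(2) Two-sided normalization: The operation itself is old. It is the scaling of \citet{sinkhorn} applied to squared entries, and related standardizations appear in \citet{olshen} and \citet{feng}. Our winsorized version is an instance of entropic partial transport \citep{benamou}. Our contribution is the robustness theory of these operations.
(3) Stability of matrix scaling: \citet{kwok} control the scaling factors of a nearly balanced matrix whose squared entries have a spectral gap. \citet{landa} and \citet{duan} treat random matrices, and \citet{he} studies convergence and spectral stability of Sinkhorn's iteration. \citet{malavolta} observe that existing perturbation bounds need non-degeneracy assumptions or deteriorate with small entries. In the setting of hidden-variable theories, they give counterexamples to robustness and a capped variant that is robust. Our bounds concern the signed square root of the scaled matrix, in operator norm. We know of no earlier bound for it that holds uniformly over all matrices.

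Two of our tools have classical relatives. The comparison of two scalings along level sets is in the spirit of sensitivity analysis for network flows \citep{granot}. The logarithm comes from a Hilbert-type kernel, as it does for triangular truncation \citep{kwapien}.

\section{PROPOSED ALGORITHM: Doubly Spherical SVD}

\paragraph{Background}
Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\F$ for the Frobenius norm and $\sigma_r$ for the $r$th largest singular value. A \emph{line} is a row or a column, and a matrix is \emph{zero-free} if no entry vanishes. Throughout, $X=(x_{ij})\in\mathbb R^{n\times p}$ and $1\le R<n\wedge p$. We call $Z$ an \emph{$\epsilon$-contamination} of $X$ if the two agree outside the union of $k$ rows and $l$ columns, where
\[
k/n+l/p\le\epsilon .
\]

\paragraph{Motivation}
We want to limit the influence of every line by diagonal rescaling, which preserves rank. Entrywise clipping also limits influence, but does not preserve rank. Shrinking every long line in one pass is not enough, because a single huge row makes all columns long. We therefore ask for a self-consistent solution, in which a line is shrunk only if it is still at its limit after all the shrinking is done.

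\begin{defn}
Let $\tau\ge1$. A \emph{$\tau$-scaling} of $X$ is a matrix $N=c\,\diag(a)X\diag(b)$, with $c>0$ and $a_i,b_j\in(0,1]$, such that $\|N\|_\F=1$ and, for all $i,j$,
\begin{align}
\textstyle\sum_jN_{ij}^2&\le\tau/n,\quad\text{with equality if }a_i<1,\tag{R}\\
\textstyle\sum_iN_{ij}^2&\le\tau/p,\quad\text{with equality if }b_j<1.\tag{C}
\end{align}
\end{defn}

For $\tau=1$ all rows have the same length, and so do all columns. This is the simultaneous form of the two normalizations in SpSVD, and it is unchanged by positive rescaling of the lines of $X$. For $\tau>1$ it is a two-sided winsorization. In that case some $a_i$ and some $b_j$ equal $1$, so for zero-free $X$ we have $c=\max N_{ij}/x_{ij}$. We then write $W_\tau(X)=N/c$ for the winsorized matrix in the original units.

\begin{lem}\label{lem:exist}
A zero-free $X$ has exactly one $\tau$-scaling, denoted $N_\tau(X)$. For general $X$, replace the zeros by $t$ and let $t\downarrow0$. Then $N_\tau$ and (for $\tau>1$) $W_\tau$ converge, and we define $N_\tau(X)$ and $W_\tau(X)$ as the limits. Whenever $X$ has a $\tau$-scaling, it equals $N_\tau(X)$.
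\end{lem}

\paragraph{Algorithm}
DSpSVD returns the leading $R$ singular vectors of $N_\tau(X)$, with ties broken arbitrarily. Their left and right spans are $\Uc_R^\tau(X)$ and $\Vc_R^\tau(X)$. For $\tau>1$, singular values are read from $W_\tau(X)$. Algorithm~\ref{alg} computes the scaling. Only one SVD is taken, so left and right vectors need not be matched afterwards.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{zero-free $X$, rank $R$, level $\tau\ge1$, tolerance $\eta\in(0,1]$}
Set all $a_i=b_j=1$\;
\Repeat{$\sum_{i,j}|Q_{ij}-Q^-_{ij}|\le\eta$}{
Put $w_j=\sum_ia_i^2x_{ij}^2$; find the least $c>0$ with $\sum_j\min(c^2w_j,\tau/p)=1$\;
Set $b_j^2=\min\{1,\tau/(pc^2w_j)\}$ and $Q^-_{ij}=(ca_ib_jx_{ij})^2$\;
Put $w_i=\sum_jb_j^2x_{ij}^2$; find the least $c>0$ with $\sum_i\min(c^2w_i,\tau/n)=1$\;
Set $a_i^2=\min\{1,\tau/(nc^2w_i)\}$ and $Q_{ij}=(ca_ib_jx_{ij})^2$\;}
\KwOut{$\widehat N=c\,\diag(a)X\diag(b)$ and the rank-$R$ SVD of $\widehat N/c$}
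\caption{DSpSVD}\label{alg}
\end{algorithm}

\paragraph{Computational Complexity}
A sweep costs $O(np)$ operations and two sorts. The stopping rule certifies the output however badly conditioned the scaling problem is.

\begin{prop}\label{prop:alg}
Algorithm~\ref{alg} stops within $1+2\eta^{-2}\log(\|X\|_\F^2/\min x_{ij}^2)$ sweeps, and $\|\widehat N-N_\tau(X)\|\le\sqrt{2\eta\log(1/\eta)}+3\sqrt\eta$.
\end{prop}

The sweep count follows the argument of \citet{altschuler}.

\paragraph{Statistical Accuracy}
For $X\neq0$, define the imbalance
\[
\mu(X)=\max\Big\{n\max_i\sum_jx_{ij}^2,\ p\max_j\sum_ix_{ij}^2\Big\}\Big/\|X\|_\F^2\ \ge1 .
\]
It involves only the lengths of lines, so single entries may be large.

\begin{thm}[Accuracy]\label{thm:acc}
Let $Z$ be an $\epsilon$-contamination of $X$, and put $\alpha=\tau\epsilon$. If $\alpha\le1/4$ and $\tau>(1+\alpha)\mu(X)$, then
\[
\|W_\tau(Z)-X\|_\F^2\le5\alpha\|X\|_\F^2 .
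\]
\end{thm}

At $\epsilon=0$, DSpSVD is thus the exact SVD. For $\epsilon>0$, the usual perturbation inequalities transfer the bound to the singular values, both subspaces and the rank-$R$ approximation. The order is optimal. If $k=\epsilon n$ rows each carry the share $\mu/n$ of $\|X\|_\F^2$, reversing their signs gives a matrix with the same imbalance, at squared distance $4\mu\epsilon\|X\|_\F^2$. Every estimate has squared error at least $\mu\epsilon\|X\|_\F^2$ for one of the two matrices, and $\tau=2\mu$ comes within a factor $10$ of this.

Some restriction on $\mu(X)$ is necessary. Changing two columns of $uv^T$ can give another rank-one matrix whose right singular vector is almost orthogonal to $v$. A method that resists bad columns cannot be exact on both.

\section{BREAKDOWN UNDER ROWS AND COLUMNS TOGETHER}

Let $\Sc$ be a subspace-valued statistic and $\theta$ the largest canonical angle. As in \citet{han24}, a class of contaminations $Z$ breaks $\Sc$ down at $X$ if $\sup_Z\theta(\Sc(Z),\Sc(X))=\pi/2$. The least numbers of rows and of columns that achieve this are $\bp_{\rm row}(\Sc;X)$ and $\bp_{\rm col}(\Sc;X)$. The minimal block sizes $(k,l)$ that achieve it form the set $\mathrm{BP}(\Sc;X)$.

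\begin{defn}
The \emph{two-way breakdown fraction} $\epsilon^*(\Sc;X)$ is the least $\epsilon$ for which $\epsilon$-contaminations break $\Sc$ down at $X$.
\end{defn}

This number controls all three earlier notions. Since a $k\times l$ block lies within $k$ rows and also within $l$ columns,
\begin{equation}\label{eq:rel}
\bp_{\rm row}\ge n\epsilon^*,\qquad \bp_{\rm col}\ge p\epsilon^*,\qquad k\ge n\epsilon^*\text{ and }l\ge p\epsilon^*\ \text{ for all }(k,l)\in\mathrm{BP}.
\end{equation}
It also covers scattered outliers. When $n=p$, K\H{o}nig's theorem shows that any set of bad cells is a $(\nu/n)$-contamination, where $\nu$ is the largest number of them with no two in a line. For SpSVD, $\epsilon^*$ is at most $(R+1)/n$ for the left subspace and $(R+1)/p$ for the right.

\section{ROBUSTNESS OF DSpSVD}

A fixed number of normalizations cannot protect both subspaces.

\begin{prop}\label{prop:finite}
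Let $X$ be zero-free, with $n,p\ge3$. Let $\Uc^{(m)}$ and $\Vc^{(m)}$ be the leading rank-$R$ subspaces after $m\ge1$ alternating normalizations to unit length, starting with the rows. With suprema over all $Z$ that differ from $X$ in one column,
\begin{align*}
\sup_Z\theta(\Vc^{(m)}(Z),\Vc^{(m)}(X))&\ge\arccos\sqrt{R/p}\quad\text{for odd }m,\\
\sup_Z\theta(\Uc^{(m)}(Z),\Uc^{(m)}(X))&\ge\arccos\sqrt{R/n}\quad\text{for even }m.
\end{align*}
\end{prop}

The fully normalized matrix behaves differently.

\begin{thm}[Modulus of continuity]\label{thm:mod}
Let $\alpha=\tau\epsilon\in(0,1]$. For every $X$ and every $\epsilon$-contamination $Z$ of $X$,
\[
\|N_\tau(Z)-N_\tau(X)\|\le\sqrt{2\alpha\log(1/\alpha)}+5\sqrt\alpha .
\]
For fixed $\tau$ and $\epsilon\to0$, the supremum of the left side over all $n,p,X,Z$ is $(1+o(1))\sqrt{2\alpha\log(1/\alpha)}$, while the supremum of $\|N_\tau(Z)-N_\tau(X)\|_\F$ is at least $\sqrt2-o(1)$. Both statements remain true if only rows are replaced.
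\end{thm}

Define the gap
\[
\gamma(X)=\sigma_R(N_\tau(X))-\sigma_{R+1}(N_\tau(X)).
\]
It is obtained by computing one extra singular value. In contrast, the lower bound $n_R$ of \citet{han24} is defined by a search over subsets of rows. Inserting Theorem~\ref{thm:mod} into a standard perturbation inequality would give angles of order $\sqrt{\alpha\log(1/\alpha)}/\gamma(X)$. For fixed $R$, the logarithm in fact affects only the threshold.

\begin{thm}[Movement of the subspaces]\label{thm:bias}
Let $\Sc$ be $\Uc_R^\tau$ or $\Vc_R^\tau$, and let $\alpha=\tau\epsilon\in(0,1]$. If $\gamma(X)>\sqrt{\alpha\log(1/\alpha)}$, then every $\epsilon$-contamination $Z$ of $X$ satisfies
\[
\sin\theta(\Sc(Z),\Sc(X))\le\frac{62R\sqrt\alpha}{\gamma(X)-\sqrt{\alpha\log(1/\alpha)}} .
\]
\end{thm}

The threshold is asymptotically exact, and this determines the worst-case breakdown point.

\begin{thm}[Breakdown points]\label{thm:bp}
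Let $\Sc$ be $\Uc_R^\tau$ or $\Vc_R^\tau$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c_0>0$ such that, for all $R$, $\tau$ and $X$ with $\gamma(X)>0$,
\[
\epsilon^*(\Sc;X)\ge\frac{c_0\,\gamma(X)^2}{\tau\log(2/\gamma(X))}.
\]
\item[(ii)] For fixed $R$ and $\tau$, with the infimum over matrices of all sizes,
\[
\inf_{X:\ \gamma(X)\ge\gamma}\epsilon^*(\Sc;X)=(1+o(1))\frac{\gamma^2}{2\tau\log(1/\gamma)}\qquad(\gamma\to0).
\]
The same formula holds with $\bp_{\rm row}/n$ or $\bp_{\rm col}/p$ in place of $\epsilon^*$.
\end{enumerate}
\end{thm}

At a fixed gap, the row-wise and column-wise breakdown points of both subspaces are therefore linear in $n$ and $p$. For SpSVD, two of these four numbers never exceed $R+1$.

\section{EXTREMAL EXAMPLES}\label{sec:ex}

The worst matrices pass a disturbance along a chain of lines, using jumps of all lengths. Take $q_0,\dots,q_m\ge0$ with $\sum q_d=\sum dq_d=1$. Let $B$ be the $m\times m$ upper triangular matrix with $B_{ij}=q_{j-i}$ for $j\ge i$. Its line sums are at most $1$ and its entries add up to $m-1$. Hence $r=\mathbf1-B\mathbf1$ and $r'=\mathbf1-B^T\mathbf1$ are probability vectors. Our main choice, for $m\ge2$, is
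\begin{equation}\label{eq:q}
q_d=\frac1{H_md^2}\quad(1\le d\le m),\qquad q_0=1-\sum_{d\ge1}q_d>0,\qquad H_m=\sum_{d=1}^m\frac1d .
\end{equation}
With square roots taken entrywise, it gives
\begin{equation}\label{eq:flat}
\frac1m\sum_{i<j}\sqrt{B_{ij}}=\frac1m\sum_{d=1}^m\frac{m-d}{d\sqrt{H_m}}=\frac{H_m-1}{\sqrt{H_m}}>\sqrt{(H_m-2)_+}\,.
\end{equation}

\paragraph{Reversing a Chain}
Let $h=m+2$ and $k=2$. The matrices
\[
P=\begin{pmatrix}B^T&0&r'\\ r^T&0&0\\0&1&0\end{pmatrix},\qquad
Q=\begin{pmatrix}B&r&0\\ r'^T&0&0\\0&0&1\end{pmatrix}
\]
are doubly stochastic. Put $G'=\sqrt Q$. Let $G$ be $\sqrt P$ with signs reversed in the cells $j<i\le m$.

\paragraph{Switching On a Chain}
Use \eqref{eq:q}, with $h=m+1$ and $k=1$. Let $G$ be the identity, and let $G'$ be the leading $h\times h$ block of $\sqrt Q$.

\begin{lem}\label{lem:link}
Take either pair $G,G'$ above, and $n\ge\tau h$. Let $C$ be square of order $n-h$, with lines of length at most $1$ and $\|C\|_\F^2=n/\tau-h$. Then there are $n\times n$ matrices $X,Z$, differing in $k$ rows, whose $\tau$-scalings exist and are arbitrarily close to
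\[
\sqrt{\tau/n}\,\diag(G,C)\quad\text{and}\quad\sqrt{\tau/n}\,\diag(G',C).
\]
\end{lem}

The first pair gives the sharpness in Theorem~\ref{thm:mod}, and the second gives it in Theorem~\ref{thm:bp}. Neither is an effect of small size. A Kronecker product with an all-ones matrix preserves $\epsilon$, the nonzero singular values of the scalings, and the angles.

\section{CONCLUSIONS AND FUTURE WORKS}

The two normalizations of SpSVD can be imposed together. Both singular subspaces then resist bad rows and bad columns at every matrix with a gap. The interaction between the normalizations costs a logarithmic factor in the worst case, and we have found that factor with its constant.

The lower-order constants are not optimized, so the bounds certify only small fractions of contamination. We have not run numerical comparisons. The theory says nothing about scattered outliers that cannot be covered by a small fraction of the lines. We do not know whether the factor $R$ in Theorem~\ref{thm:bias} can be reduced, or whether some other diagonal rescaling has modulus $O(\sqrt\epsilon)$ at all matrices.

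\appendix
\section{TECHNICAL DETAILS}

We write $P(S,T)$ for the sum of the entries of $P$ over $S\times T$, with a dot standing for all rows or all columns. Similarly, $P(\Omega)$ is the sum over a set $\Omega$ of cells.

\subsection{Proof of Lemma~\ref{lem:exist}}
\begin{proof}
Let $A_{ij}=x_{ij}^2$ and $\KL(P|A)=\sum P_{ij}\log(P_{ij}/A_{ij})$. Let $\mathcal P$ be the polytope of nonnegative matrices with total $1$, row sums at most $\tau/n$ and column sums at most $\tau/p$. Suppose that $Q_{ij}=c^2a_i^2b_j^2A_{ij}$ has total $1$, with $a_i,b_j\le1$. Expanding the logarithm gives, for $P\in\mathcal P$,
\begin{equation}\label{eq:dual}
\KL(P|A)\ge\KL(P|Q)+D,\qquad D=\log c^2+\frac\tau n\sum_i\log a_i^2+\frac\tau p\sum_j\log b_j^2 .
\end{equation}
If (R) and (C) hold, then $\KL(Q|A)=D$. So $Q$ is the unique minimizer of $\KL(\cdot|A)$ on $\mathcal P$, and the $\tau$-scaling is unique.

If $A>0$, the minimizer is positive, because $\mathcal P$ contains a positive matrix and $x\log x$ has slope $-\infty$ at $0$. The Karush--Kuhn--Tucker conditions then give the form $c^2a_i^2b_j^2A_{ij}$ together with (R) and (C).

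When zeros are replaced by $t$, the entries of $N_\tau$ and $W_\tau$ are bounded semialgebraic functions of $t\in(0,1)$. Every such function has a limit at $0$ \citep[Chapter~2]{bcr}.

The last assertion follows from a continuity property that we will use again:
\begin{quote}
$(*)$ Suppose that $\KL(\cdot|A)$ has a finite minimum on $\mathcal P$, attained at $P^*$. If $X_t\to X$ and each $X_t$ is zero-free, then $N_\tau(X_t)_{ij}\to\operatorname{sign}(x_{ij})\sqrt{P^*_{ij}}$.
\end{quote}
Indeed, the minimizers $P_t$ satisfy $\KL(P_t|A_t)\le\KL(P^*|A_t)\to\KL(P^*|A)$. By joint lower semicontinuity, each limit point of $P_t$ is a minimizer for $A$. By strict convexity it equals $P^*$.
\end{proof}

\subsection{Two Lemmas on Cuts}

Let $X$ and $Z$ be zero-free and agree off the union $\Omega$ of the rows $I$ and columns $J$, where $k=|I|$, $l=|J|$ and $\tau(k/n+l/p)\le\alpha$. Let $N$ and $N'$ be their $\tau$-scalings, with factors $(c,a,b)$ and $(c',a',b')$. Put
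\[
P_{ij}=N_{ij}^2,\qquad Q_{ij}=N_{ij}'^2,\qquad F=Q-P .
\]
Then $P(\Omega)\le\alpha$, $Q(\Omega)\le\alpha$ and $\sum|F_{ij}|\le2$. Give each line a \emph{level}:
\[
f_i=\log\frac{c'a_i'}{ca_i},\qquad g_j=\log\frac{b_j}{b_j'},\qquad s_{ij}=f_i-g_j .
\]
Off $\Omega$ we have $N'_{ij}=e^{s_{ij}}N_{ij}$, and therefore
\begin{equation}\label{eq:tanh}
F_{ij}=P_{ij}(e^{2s_{ij}}-1),\qquad (N'_{ij}-N_{ij})^2=|F_{ij}|\tanh(|s_{ij}|/2).
\end{equation}
Say that the cell $(i,j)$ \emph{crosses} $t$ if $\min(f_i,g_j)\le t<\max(f_i,g_j)$.

\begin{lem}\label{lem:cut}
For every $t\in\mathbb R$, the sum of $|F_{ij}|$ over the cells off $\Omega$ that cross $t$ is at most $\alpha$.
\end{lem}
\begin{proof}
Let $S=\{i\notin I:f_i>t\}$ and $T=\{j\notin J:g_j>t\}$. Let $S'$ and $T'$ be the remaining rows outside $I$ and columns outside $J$. By \eqref{eq:tanh}, the sum in question equals
\begin{equation}\label{eq:cut}
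F(S,T')-F(S',T)=\big[F(S,\cdot)+F(I,T)\big]-\big[F(\cdot,T)+F(S,J)\big].
\end{equation}
If $a_i'>a_i$, then row $i$ of $P$ is at its limit, so $F(i,\cdot)\le0$. If $a_i'<a_i$, then $F(i,\cdot)\ge0$. The same holds for columns, and $F(\cdot,\cdot)=0$.

If $t\ge\log(c'/c)$, then $a_i'>a_i$ on $S$, so the first bracket is at most $Q(I,\cdot)$. Otherwise $a_i'<a_i$ on $S'$, so $F(S,\cdot)\le-F(I,\cdot)$ and the bracket is at most $P(I,\cdot)$. In both cases it is at most $\tau k/n$.

If $t\ge0$, then $b_j'<b_j$ on $T$, so the second bracket is at least $-P(\cdot,J)$. Otherwise $b_j'>b_j$ on $T'$, so $F(\cdot,T)\ge-F(\cdot,J)$ and the bracket is at least $-Q(\cdot,J)$. In both cases it is at least $-\tau l/p$.
\end{proof}

\begin{lem}\label{lem:norm}
Let $f_i,g_j$ be any levels and $0<\alpha\le1$. Suppose that $\|\Gamma\|_\F^2\le2$, that $\Gamma_{ij}=0$ whenever $f_i=g_j$, and that for every $t$ the sum of $\Gamma_{ij}^2$ over the cells crossing $t$ is at most $\alpha$. Then
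\[
\|\Gamma\|\le\sqrt{2\alpha\log(1/\alpha)}+3\sqrt\alpha .
\]
If $\Gamma_{ij}=0$ whenever $f_i\le g_j$, then $\|\Gamma\|\le\sqrt{\alpha\log(1/\alpha)}+3\sqrt\alpha$.
\end{lem}
\begin{proof}
Fix unit vectors $x,y$ and $\delta>0$. Let $t_1<t_2<\cdots$ be the distinct levels, and put $\xi_r=\sum_{f_i=t_r}x_i^2$ and $\zeta_r=\sum_{g_j=t_r}y_j^2$. Divide $[0,1]$ into consecutive intervals $E_r$ of length $(\xi_r+\zeta_r)/2$, with midpoints $m_r$. Give a cell with levels $t_r,t_s$ the weight $w_{ij}=\delta/2+|m_r-m_s|$. Writing $|m_r-m_s|$ as a sum of consecutive differences and using the crossing bound for each,
\begin{equation}\label{eq:w}
\sum\Gamma_{ij}^2w_{ij}\le\delta+\alpha\sum_r(m_{r+1}-m_r)\le\delta+\alpha .
\end{equation}

Put $K(u,v)=(\delta/2+|u-v|)^{-1}$. On each $E_r$ of positive length, put $\varphi=(\xi_r-\zeta_r)/(\xi_r+\zeta_r)$. Then $|\varphi|\le1$, and $1+\varphi$ and $1-\varphi$ have integrals $\xi_r$ and $\zeta_r$ over $E_r$. For $r\ne s$, the mean of $|u-v|$ over $E_r\times E_s$ is $|m_r-m_s|$. Jensen's inequality gives
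\[
\sum_{f_i\ne g_j}\frac{x_i^2y_j^2}{w_{ij}}\le\iint K(u,v)(1+\varphi(u))(1-\varphi(v))\le\iint K\le2\log(1+1/\delta).
\]
In the second step the linear terms cancel by symmetry. The quadratic term is nonpositive because $K=\int_0^\infty e^{-z\delta/2}e^{-z|u-v|}\,dz$ is a positive definite kernel.

If we sum only over $f_i>g_j$, the integral is over $u>v$. The constant and quadratic terms are halved, and the linear terms contribute
\[
\int_0^1\varphi(u)\log\frac{\delta/2+u}{\delta/2+1-u}\,du\le\int_0^1\Big|\log\frac u{1-u}\Big|\,du=2\log2 .
\]
By Cauchy--Schwarz and \eqref{eq:w}, $(x^T\Gamma y)^2$ is at most $2(\alpha+\delta)\log(1+1/\delta)$ in the first case, and at most $(\alpha+\delta)\{\log(1+1/\delta)+2\log2\}$ in the second.

Take $\ell=\log(1/\alpha)$ and $\delta=\alpha/(1+\ell)$. Then
\[
(\alpha+\delta)\log(1+1/\delta)\le\alpha\Big(1+\frac1{1+\ell}\Big)\{\ell+\log(2+\ell)\}\le\alpha(\ell+\sqrt\ell+3).
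\]
The two bounds are thus at most $2\alpha(\ell+\sqrt\ell+3)\le\alpha(\sqrt{2\ell}+3)^2$ and $\alpha(\ell+\sqrt\ell+6)\le\alpha(\sqrt\ell+3)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}
\begin{proof}
Start with $c=1/\|X\|_\F$, so that $D=-\log\|X\|_\F^2$ in \eqref{eq:dual}. By \eqref{eq:dual}, $D$ never exceeds $-\log\min x_{ij}^2$. A row step changes $(c_-,a_-)$ to $(c,a)$ and establishes (R), so
\[
\KL(Q|Q^-)=\log\frac{c^2}{c_-^2}+\sum_iQ(i,\cdot)\log\frac{a_i^2}{a_{-,i}^2}\le D-D_- .
\]
For the same reason a column step does not decrease $D$. By Pinsker's inequality, every sweep but the last raises $D$ by at least $\eta^2/2$. This gives the count.

Now compare $N'=\widehat N$ with $N=N_\tau(X)$ as in Lemma~\ref{lem:cut}, with $\Omega$ empty. Since $Q$ satisfies (R), the first bracket in \eqref{eq:cut} is at most $0$. Since $Q^-$ satisfies (C) with the same column factors as $Q$, the argument for the second bracket gives $(Q^--P)(\cdot,T)\ge0$. Hence $F(\cdot,T)\ge-\eta$. By \eqref{eq:tanh}, Lemma~\ref{lem:norm} applies to $\widehat N-N$ with $\alpha=\eta$.
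\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}
\begin{proof}
By passing to the limit we may take $X$ and $Z$ zero-free, and by scaling we may take $\|X\|_\F=1$. Let $(c,a,b)$ be the factors of $N_\tau(Z)$. In this proof put $P_{ij}=x_{ij}^2$, $Q_{ij}=N_\tau(Z)_{ij}^2$ and
\[
\rho=c^2,\qquad\rho_0=\min\{\rho,\tau/\mu(X)\},\qquad E=Q-\rho_0P .
\]
The line sums of $\rho_0P$ are within the limits in (R) and (C), so $\rho_0P(\Omega)\le\alpha$.

Let $S=\{i\notin I:a_i<1\}$ and $T=\{j\notin J:b_j^2<\rho_0/\rho\}$. These lines of $Q$ are at their limits, so $E(S,\cdot)\ge0$ and $E(\cdot,T)\ge0$. Off $\Omega$ we have $Q_{ij}=\rho a_i^2b_j^2P_{ij}$. Hence $E\le0$ on $S\times T$, and $E\ge0$ on $(S^c\times T^c)\setminus\Omega$. It follows that
\[
1-\rho_0=E(S,\cdot)+E(\cdot,T)-E(S,T)+E(S^c,T^c)\ge-\alpha .
\]
Thus $\rho_0\le1+\alpha<\tau/\mu(X)$, which forces $\rho=\rho_0$.

Put $q=Q(\Omega)\le\alpha$ and $r=\rho P(\Omega)\le\alpha$. Off $\Omega$ we have $Q\le\rho P$, so $(\sqrt{\rho P_{ij}}-\sqrt{Q_{ij}})^2\le\rho P_{ij}-Q_{ij}$. Therefore
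\[
\rho\|W_\tau(Z)-X\|_\F^2\le(\rho-r)-(1-q)+(\sqrt q+\sqrt r)^2\le\rho-1+4\alpha .
\]
Dividing by $\rho\le1+\alpha$ gives at most $1-(1-4\alpha)/(1+\alpha)\le5\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}
\begin{proof}
By averaging, some coordinate vectors $e_i$ and $e_j$ have projections on $\Uc^{(m)}(X)$ and $\Vc^{(m)}(X)$ of squared length at most $R/n$ and $R/p$. Replace column $j$ by $L(\mathbf1-e_i)$ and let $L\to\infty$. The row-normalized matrix converges to a direct sum of two zero-free blocks: an $(n-1)\times1$ block in column $j$, and a $1\times(p-1)$ block in row $i$. This limit has no zero line, so any fixed number of further normalizations is continuous there and keeps the pattern.

After a row step the blocks have norms $\sqrt{n-1}$ and $1$, so the first right singular vector tends to $\pm e_j$. After a column step the norms are $1$ and $\sqrt{p-1}$, so the first left singular vector tends to $\pm e_i$.
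\end{proof}

\subsection{Proof of Theorem~\ref{thm:mod}}
\begin{proof}
Replacing the zeros of both matrices by $t$ preserves their agreement off $\Omega$, so we may take them zero-free. The part of $N'-N$ on $\Omega$ has Frobenius norm at most $2\sqrt\alpha$. By \eqref{eq:tanh} and Lemma~\ref{lem:cut}, the rest satisfies the hypotheses of Lemma~\ref{lem:norm}. This proves the upper bound.

For the lower bounds, apply Lemma~\ref{lem:link} to the first pair, with $n=\lceil2/\epsilon\rceil$, $h=\lfloor n/\tau\rfloor$ and $C$ a multiple of the identity. With \eqref{eq:q}, the leading $m\times m$ block of $G'-G$ is symmetric, has zero diagonal, and has entries $\sqrt{B_{ij}}$ above the diagonal. Testing it on the constant vector and using \eqref{eq:flat},
\[
\sqrt{\tau/n}\,\|G'-G\|\ge2\sqrt{\tau(H_m-2)/n}=(1+o(1))\sqrt{2\alpha\log(1/\alpha)} .
\]
With $q_1=1$ instead, $G$ and $G'$ are signed permutation matrices with disjoint supports. Then $(\tau/n)\|G'-G\|_\F^2=2\tau h/n\to2$.
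\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
\begin{proof}
Write $\gamma=\gamma(X)$ and $\beta=\sqrt{\alpha\log(1/\alpha)}$. We may assume $\gamma-\beta>62R\sqrt\alpha$, since otherwise the bound is trivial. In Steps 1--3 the matrices are zero-free.

Let $\widetilde\Gamma=\left(\begin{smallmatrix}0&\Gamma\\ \Gamma^T&0\end{smallmatrix}\right)$ denote the symmetric dilation of a matrix $\Gamma$. Its indices are the lines. If $U$ and $V$ hold the leading $R$ singular vectors of $N$, then $Y=2^{-1/2}\binom UV$ holds the leading $R$ eigenvectors of $\widetilde N$. All other eigenvalues of $\widetilde N$ are at most $\sigma_{R+1}(N)$.

\emph{Step 1: $Y$ is concentrated near a few levels.}
Let $\phi:\mathbb R\to[0,1]$ be $1$-Lipschitz with $\int|\phi'|\le2$. Let $\Phi$ be the diagonal matrix whose entry for each line is $\phi$ at its level. Off $\Omega$, \eqref{eq:tanh} gives $P_{ij}\min(1,|s_{ij}|)\le2|F_{ij}|$. Integrating Lemma~\ref{lem:cut} against $|\phi'|$, we get
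\begin{align*}
\|\widetilde N\Phi-\Phi\widetilde N\|_\F^2&=2\sum P_{ij}(\phi(f_i)-\phi(g_j))^2\\
&\le2\alpha+4\sum_{(i,j)\notin\Omega}|F_{ij}|\,|\phi(f_i)-\phi(g_j)|\le10\alpha .
\end{align*}
In an eigenbasis of $\widetilde N$, the commutator multiplies each entry of $\Phi$ by a difference of eigenvalues. Hence
\begin{equation}\label{eq:comm}
\|\Phi Y-Y(Y^T\Phi Y)\|_\F^2\le10\alpha/\gamma^2 .
\end{equation}

Place at the level of each line a mass equal to the squared length of its row of $Y$. The total mass is $R$. Taking quantiles, choose a set $\mathcal T$ of at most $2R-1$ points such that each component $O$ of $\mathbb R\setminus\mathcal T$ has mass at most $1/2$. Apply \eqref{eq:comm} with $\phi=\min\{1,\operatorname{dist}(\cdot,O^c)\}$. The matrix $Y^T\Phi Y$ is positive semidefinite with trace at most $1/2$. The rows $Y_O$ of $Y$ at which $\phi=1$ contribute $Y_O(\mathrm{Id}-Y^T\Phi Y)$ to \eqref{eq:comm}, so $\|Y_O\|_\F^2\le40\alpha/\gamma^2$.

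Call a line \emph{near} if its level is at distance less than $1$ from $\mathcal T$, and \emph{far} otherwise. Summing over the at most $2R$ components gives $\|Y_{\rm far}\|_\F^2\le80R\alpha/\gamma^2$.

\emph{Step 2: the perturbation is small on $Y$.}
Let $\Gamma$ vanish on $\Omega$ and satisfy $|\Gamma_{ij}|\le|N'_{ij}-N_{ij}|$ elsewhere. Then $\Gamma_{ij}^2\le|F_{ij}|\min(1,|s_{ij}|)$ by \eqref{eq:tanh}, and $\|\Gamma\|\le\sqrt2\beta+3\sqrt\alpha\le2\gamma$ by Lemma~\ref{lem:norm}.

The points within distance $2$ of $\mathcal T$ form a set of length at most $8R$. A cell in a near line crosses a part of this set of length at least $\min(1,|s_{ij}|)$. Integrating Lemma~\ref{lem:cut} over the set shows that these cells have $\sum\Gamma_{ij}^2\le8R\alpha$. So the near columns of $\widetilde\Gamma$ have Frobenius norm at most $4\sqrt{R\alpha}$, and
\begin{equation}\label{eq:dom}
\|\widetilde\Gamma Y\|_\F\le4\sqrt{R\alpha}+2\gamma\|Y_{\rm far}\|_\F\le22\sqrt{R\alpha}.
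\end{equation}
The part of $N'-N$ on $\Omega$ has norm at most $2\sqrt\alpha$, and $\|Y\|_\F=\sqrt R$. Therefore
\begin{equation}\label{eq:res}
\|(\widetilde{N'}-\widetilde N)Y\|_\F\le24\sqrt{R\alpha}.
\end{equation}

\emph{Step 3: the next singular value rises by little more than $\beta$.}
Put $M_{ij}=N_{ij}e^{-|s_{ij}|}$ for all cells. We have $e^{-|s|}=\mathbb E\,e^{\mathrm i\xi s}$ for a standard Cauchy variable $\xi$. So $\widetilde M$ is an average of conjugates of $\widetilde N$ by diagonal unitary matrices. The sum of the $R+1$ largest eigenvalues is convex and unitarily invariant, whence
\[
\sum_{r\le R+1}\sigma_r(M)\le\sum_{r\le R+1}\sigma_r(N).
\]
Since $1-e^{-|s|}\le|e^s-1|$, the bound \eqref{eq:dom} applies to the part of $N-M$ off $\Omega$. The part on $\Omega$ has norm at most $\sqrt\alpha$. Thus
\[
\sum_{r\le R}\sigma_r(M)\ge\operatorname{tr}(Y^T\widetilde MY)\ge\sum_{r\le R}\sigma_r(N)-23R\sqrt\alpha .
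\]
Subtracting, $\sigma_{R+1}(M)\le\sigma_{R+1}(N)+23R\sqrt\alpha$.

Off $\Omega$, the entry $N'_{ij}-M_{ij}$ vanishes if $s_{ij}\le0$. If $s_{ij}>0$, its square is $|F_{ij}|(1-e^{-2s_{ij}})$. The second bound of Lemma~\ref{lem:norm}, with $2\sqrt\alpha$ added for $\Omega$, gives $\|N'-M\|\le\beta+5\sqrt\alpha$. Hence
\begin{equation}\label{eq:next}
\sigma_{R+1}(N')\le\sigma_{R+1}(N)+\beta+28R\sqrt\alpha .
\end{equation}

\emph{Step 4: conclusion.}
Because $\gamma>0$, the projection $YY^T$ is continuous in $N$. So \eqref{eq:res} and \eqref{eq:next} extend to matrices with zeros. Let $Y'=2^{-1/2}\binom{U'}{V'}$ come from any SVD of $N'$, and let $Y'_\perp$ hold the other eigenvectors of $\widetilde{N'}$. Each entry of $Y_\perp'^T(\widetilde N-\widetilde{N'})Y$ is the corresponding entry of $Y_\perp'^TY$ times a difference of eigenvalues. By \eqref{eq:next}, that difference is at least $\gamma-\beta-28R\sqrt\alpha>0$.

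The two blocks of the identity $Y=Y'(Y'^TY)+Y'_\perp(Y_\perp'^TY)$ show that $\sin\theta\le\sqrt2\,\|Y_\perp'^TY\|$ for both subspaces. With \eqref{eq:res}, this gives
\[
(\gamma-\beta-28R\sqrt\alpha)\sin\theta\le34\sqrt{R\alpha}.
\]
Since $\sin\theta\le1$, we conclude that $(\gamma-\beta)\sin\theta\le62R\sqrt\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bp}}
\begin{proof}
(i) Write $\gamma=\gamma(X)\le1$, and let $\omega$ be the bound in Theorem~\ref{thm:mod}. Let $\Pi$ be the projection on $\Vc_R^\tau(X)$. Since $\|N\|\le1$, every unit vector $v\in\Vc_R^\tau(Z)$ satisfies
\[
\sigma_R(N)-2\omega\le\|N'v\|-\omega\le\|Nv\|\le\sigma_{R+1}(N)+\|\Pi v\| .
\]
So $\cos\theta\ge\gamma-2\omega$, and the same holds on the left. If $\alpha=c_0\gamma^2/\log(2/\gamma)$ with a small enough absolute constant $c_0$, then $\omega\le\gamma/4$, and there is no breakdown.

(ii) By Theorem~\ref{thm:bias}, breakdown at a matrix with gap at least $\gamma$ requires $\alpha>1$ or $\gamma\le\sqrt{\alpha\log(1/\alpha)}+62R\sqrt\alpha$. As $\gamma\to0$, this forces $\alpha\ge(1-o(1))\gamma^2/(2\log(1/\gamma))$. By \eqref{eq:rel}, the lower bound follows for all three quantities.

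For the upper bound, apply Lemma~\ref{lem:link} to the second pair, with $n$ large and $h=\lfloor n/(2\tau)\rfloor$. Put $w=\lfloor H_m\rfloor-2\sim\log n$. Let $C$ be the direct sum of $R$ copies of the $w\times w$ matrix $w^{-1/2}\mathbf1\mathbf1^T$ and a block $\lambda\,\mathrm{Id}$, where
\[
\lambda^2=\frac{n/\tau-h-Rw}{n-h-Rw}\in[0,1].
\]
Each of the $R$ copies has norm $\sqrt w$, while $\|G\|=1$ and $\|G'\|>\sqrt w$ by \eqref{eq:flat}.

Take the approximation in Lemma~\ref{lem:link} close enough. The two scalings are exactly block diagonal, as its proof shows. The leading subspaces of $N_\tau(X)$ then lie in the coordinates of $C$, and
\[
\gamma(X)\ge\gamma_n:=\sqrt{\tau/n}\,(\sqrt w-2)\sim\sqrt{\tau\log n/n}.
\]
The first singular vectors of $N_\tau(Z)$ lie in the first $h$ coordinates. One row has therefore turned both subspaces by $\pi/2$.

Given a small $\gamma$, take the largest $n$ with $\gamma_n\ge\gamma$. Then $\gamma\sim\gamma_n$, so $1/n\sim\gamma^2/(2\tau\log(1/\gamma))$. Transposing the example gives the statement for columns.
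\end{proof}

\subsection{Proof of Lemma~\ref{lem:link}}
\begin{proof}
All lines of $G$ and $G'$ have unit length. We first find zero-free $h\times h$ matrices $X_t,Z_t$, differing in $k$ rows, such that
\begin{equation}\label{eq:link}
\sqrt h\,N_1(X_t)\to G,\qquad\sqrt h\,N_1(Z_t)\to G'\qquad(t\downarrow0).
\end{equation}

For the first pair, give column $j$ the position $\pi_j=j$ if $j\le m+1$, and put $\pi_{m+2}=0$. In the rows $i\le m$, the matrix $G$ is supported on $\pi_j\le i$, the matrix $G'$ is supported on $\pi_j\ge i$, and they agree where $\pi_j=i$. In these rows, let both $X_t$ and $Z_t$ have entries $G_{ij}$ if $\pi_j\le i$, and $t^{\pi_j-i}G'_{ij}$ otherwise. In the last two rows, let $X_t$ have entries $G_{ij}$ and let $Z_t$ have entries $t^{\pi_j}G'_{ij}$. Replace all zeros by $t^{m+2}$.

Then $X_t\to G$. If we multiply each row $i\le m$ of $Z_t$ by $t^i$ and each column $j$ by $t^{-\pi_j}$, the result tends to $G'$. This rescaling does not change $N_1$, so $(*)$ gives \eqref{eq:link}.

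For the second pair, let $Z_t$ be $G'$ with its zeros replaced by $t$. Let $X_t$ be $Z_t$ with its last row replaced by $(t,\dots,t,1)$. The limit of $X_t$ is upper triangular with positive diagonal. The identity is the only doubly stochastic matrix with support inside such a pattern, so $(*)$ again gives \eqref{eq:link}.

Finally, fix a small $t$ and put $X=\diag(LX_t,C)$ and $Z=\diag(LZ_t,C)$. For large $L$, the matrix $\sqrt{\tau/n}\,\diag(\sqrt h\,N_1(X_t),C)$ is a $\tau$-scaling of $X$ with $c=\sqrt{\tau/n}$. Indeed, it has Frobenius norm $1$, the lines of the first block are at their limits and have factors at most $1$, and the lines of $C$ are within their limits and have factor $1$. The same holds for $Z$.
\end{proof}

\end{document}
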